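# THE COMPLEXITY OF EXPLOITING LINEARITIES IN SINGLE-EXPRESSION-USE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational graph of an assignment statement has the single-expression-use (seu) property: every intermediate value is used once. On such graphs the total number of multiplications in a Jacobian accumulation can be minimized in polynomial time. Constant folding calls for a different objective, in which products of compile-time constants and products with trivial labels are free. We determine the complexity of this objective on seu graphs. Additions are not counted, and labels are distinguished only as trivial, constant, or variable.

An optimal vertex elimination sequence can still be found in polynomial time, by minimum cuts. Optimal edge elimination and optimal face elimination are NP-hard to approximate within some factor greater than one, even if only two constant edges leave intermediate vertices. If no two such edges are consecutive once trivial edges have been contracted, then both problems reduce to bipartite vertex cover. The same algorithm is exact on trees and comes within a factor of two on every seu graph. The worst-case ratio between the vertex and face elimination optima on seu graphs with $|E|$ edges is $\Theta(\sqrt{|E|})$.

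**Key words.** Jacobian accumulation, constant folding, single-expression-use graphs, vertex cover

**AMS subject classifications.** 90C27, 68Q17, 65D25

## 1. The Problem.

Let a function $\boldsymbol f:\mathbb R^n\to\mathbb R^m$ be given by a program. Automatic differentiation represents the program by a directed acyclic graph (DAG) whose edges carry local partial derivatives, and it obtains the Jacobian by eliminations in this graph. Linear operations contribute labels that are known at compile time. Naumann and Utke [11] therefore count only the multiplications that must be repeated at run time, and they give rules for folding constant labels in advance.

Their first examples are the single-expression-use (seu) graphs, which arise from right-hand sides of assignments. They regard folding as unproblematic there, because an elimination sequence with the fewest multiplications overall can be constructed directly. Consider, however, the statement

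$$y=\exp\Big(c\cdot\Big(\sum_{i=1}^k d_ix_i+\sin x'+\sin x''\Big)+\sum_{i=1}^k\cos x_i\Big)\tag{1.1}$$

with constants $c$ and $d_i$. The folding rules of [11], followed by that construction, produce

$$h=c\cdot y;\quad \frac{\partial y}{\partial x_i}=h\cdot d_i-y\cdot\sin x_i;\quad \frac{\partial y}{\partial x'}=h\cdot\cos x';\quad \frac{\partial y}{\partial x''}=h\cdot\cos x''$$

at a cost of $2k+3$. With $p_i=c\cdot d_i$ computed at compile time, the formula $\partial y/\partial x_i=y\cdot(p_i-\sin x_i)$ lowers the cost to $k+3$. The constant has been moved to a place where $x_i$ needs a multiplication anyway.

We ask how hard it is to make such decisions optimally for a single statement. For the run-time count on seu graphs, the answer depends on the elimination technique.

1. Optimal vertex elimination is solvable in polynomial time (Propositions 1 and 2).
2. Optimal edge and face elimination can be approximated within a factor of two. They are solvable exactly on trees, and whenever no two constant edges leaving intermediate vertices are consecutive after contraction of the trivial edges (Proposition 5).
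3. With just two such edges, and with constants allowed on edges leaving the inputs, both problems are NP-hard, even to approximate within some factor $1+\varepsilon$ (Proposition 8).
4. Vertex elimination can be more expensive than edge or face elimination by a factor of order $\sqrt{|E|}$, and by no more (Proposition 6 and Section 4.2).

The closest earlier result is that of Naumann and Hu [10]. They minimize the total number of multiplications for vertex elimination on seu graphs by means of bipartite vertex covers. Both of our algorithms specialize to this method when all labels are variable.

The known hardness results concern general DAGs and count all multiplications. The reduction in [9] uses algebraic dependences among the labels. Bentert et al. [2] prove NP-completeness of vertex elimination with independent labels, and Crane et al. [3] add approximation bounds. Unit labels and optimality-preserving reductions have also been studied in connection with minimizing the edge count [6, 7]. We know of no earlier hardness result for seu graphs.

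Section 2 fixes the cost model. Section 3 contains the algorithms and the hardness proof. Section 4 works through examples, and Section 5 discusses consequences.

## 2. Background.

### 2.1. Graphs and Labels.

Let $G=(V,E)$ be a topologically numbered DAG with inputs $X$, intermediate vertices $Z$, and outputs $Y$. Inputs have no predecessors, outputs have no successors, and every vertex lies on a path from $X$ to $Y$. Throughout, $G$ is *seu*: each $v\in Z$ has exactly one successor $s(v)$.

Edges leaving $X$ are *input edges*. The others are *inner edges*, and they form a forest rooted at the outputs. A vertex is *above* another if it can be reached from it by a nonempty path. The *subtree* of $w\in Z$ consists of $w$ and the intermediate vertices below it. We write $R(v)$ for the set of inputs below $v$.

As in [11], an edge is *trivial* if its label is $\pm1$, *constant* if its label is any other compile-time value, and *variable* otherwise.

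### 2.2. Elimination Methods.

Front elimination of an edge $(i,j)$ in an seu graph takes one multiplication. It replaces $(i,j)$ by $(i,s(j))$, adding labels if the latter edge exists. An intermediate vertex that loses all its predecessors is removed. Eliminating the vertex $j$, or back eliminating $(j,s(j))$, amounts to front eliminating all edges into $j$. Face elimination [8] works on the directed line graph and can simulate these steps.

Our lower bounds hold in a model that includes all three techniques. An *$(i,j)$-term* is a nonempty set of paths from $i$ to $j$, and it stands for the sum of their label products. A *chain-rule program* starts from the single edges and has two operations:

- the sum of two disjoint $(i,j)$-terms;
- the product of an $(i,j)$-term, the *left factor*, and a $(j,k)$-term, the *right factor*. The vertex $j$ is the *pivot*.

For every $y\in Y$ and $x\in R(y)$, the program must produce the term of all paths from $x$ to $y$. Every face elimination sequence gives such a program. Indeed, it multiplies labels of adjacent vertices of the line graph, and it adds labels only of vertices with equal predecessor and successor sets, which have the same two ends in $G$.

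A term is trivial if all its edges are trivial, variable if one of its edges is variable, and constant otherwise. A product is *charged* if neither factor is trivial and at least one is variable. The *cost* is the number of charged products. This is the measure $\#_{*_v}$ of [11], with two conventions. Numerical coincidences among constants are ignored. A sum of trivial terms remains trivial, since multiplication by this small integer can be replaced by additions.

The minimum costs of vertex elimination, edge elimination, face elimination, and chain-rule programs are denoted by

$$\mathrm{opt}_v(G)\ \ge\ \mathrm{opt}_e(G)\ \ge\ \mathrm{opt}_f(G)\ \ge\ \mathrm{opt}(G).$$

Tracing a path $\pi$ from $X$ to $Y$ backward through a program gives a complete bracketing of its edges. Each interior vertex $v$ of $\pi$ is the pivot of exactly one product in this bracketing. We call that product $\mu(\pi,v)$.

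## 3. Linearities in Single Expression Use Graphs.

The nonvariable inner edges partition $Z\cup Y$ into trees, which we call *clusters*. The trivial inner edges partition each cluster into trees called *cells*. The top vertex $r$ of a cluster $C$ is either an output or has a variable out-edge.

A *feeder* of $u\in C$ is an intermediate vertex $w$ with a variable edge $(w,u)$. A path from an input $x$ *enters* $C$ at its first vertex $u$ in $C$, and we then also say that $x$ enters $C$ at $u$. Thus $x$ enters at $u$ if $(x,u)\in E$ or if $x\in R(w)$ for a feeder $w$ of $u$.

Given a program, the *cost of $C$* is the number of charged products with pivot in $C$. We classify these products by the vertex at which the left factor starts:

- It may start at an input.
- It may start at a vertex $u\in C$. We then say that $u$ *pays*.
- It may start in the subtree of a feeder $w$. We let $m_w$ be the number of such products.

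The subtrees of the feeders are disjoint from each other and from $C$, so no product is counted twice.

### 3.1. Vertex Elimination.

For a vertex elimination order, let $t(v)$ be the successor of $v$ at the moment of its elimination. It is the first vertex above $v$ that is an output or is eliminated after $v$. Put $t(y)=y$ for $y\in Y$, and call $v,t(v),t^2(v),\ldots$ the *chain* of $v$. The following facts are immediate.

**(C1)** When a vertex $v'$ on the chain of $v$ is eliminated, all other vertices of the path from $v$ to $v'$ are already gone.

**(C2)** The head of the out-edge of $v$ moves along the chain of $s(v)$, with one product per step, until it reaches $t(v)$.

**(C3)** If $\pi$ begins with the input edge $(x,v)$, then the left factor of $\mu(\pi,v')$ starts at $x$ exactly when $v'$ is on the chain of $v$.

We describe an order on a cluster $C$ by a *plan*. A plan first specifies a set $N$ of *anchors* with $r\in N\subseteq C$. Let $\alpha(u)$ be the first anchor on the path from $u$ to $r$. Call $u$ *near* if it lies in the cell of $\alpha(u)$, and *far* otherwise. Let $q(u)$ be $\alpha(u)$ if $u$ is near, and the top of the cell of $u$ if $u$ is far.

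The plan further specifies a set $A_q\subseteq X$ for each $q\in q(C)$. It also specifies a number $n_w$ for each feeder $w$ of each $u\in C$, with $n_w\in\{0,1\}$ if $u$ is near and $n_w\in\{0,1,2\}$ if $u$ is far. We require the following.

**(V1)** If $(x,u)$ is a variable edge, or if $x\in R(w)$ for a feeder $w$ of $u$ with $n_w=0$, then $x\in A_{q(u)}$.

**(V2)** If $u$ is near and $(x,u)$ is a constant edge, then $x\in A_{\alpha(u)}$.

**(V3)** If $u$ is far, and either $(x,u)\in E$ or $x\in R(w)$ for a feeder $w$ of $u$ with $n_w\le1$, then $x\in A_{\alpha(u)}$.

Here $x$ ranges over the inputs. The cost of the plan is

$$|N|-1+\sum_w n_w+\sum_{q\notin Y}|A_q|.$$

ALGORITHM 1 (optimal seu vertex elimination with constants).

(1) Find a plan of minimum cost for every cluster.

(2) Put $t(y)=y$ for $y\in Y$. Process the clusters from the top down. For $u\in C\setminus\{r\}$ define

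$$t(u)=\begin{cases}q(u)&\text{if }u\ne q(u),\\ \alpha(u)&\text{if }u=q(u)\notin N,\\ t(r)&\text{if }u\in N.\end{cases}$$

For each feeder $w$ of a vertex $u\in C$ define $t(w)=t^{n_w}(q(u))$.

(3) Eliminate the intermediate vertices $v$ in increasing order of $t(v)$, breaking ties by decreasing order of $v$.

PROPOSITION 1. *For every seu graph, $\mathrm{opt}_v(G)$ is the sum of the minimum plan costs of the clusters, and Algorithm 1 attains it.*

*Proof.* We first bound the cost of the algorithm. Iterating the function $t$ of step (2) from $u\in C$ gives $u,q(u),\alpha(u),t(r)$, up to repetitions. Hence, for every $v\in Z$, the vertex $t(v)$ occurs in the sequence $s(v),t(s(v)),\ldots$.

By induction from the top down, every $v'$ strictly between $v$ and $t(v)$ therefore has $t(v')$ at or below $t(v)$. Step (3) eliminates such a $v'$ before $v$. It eliminates $t(v)$ after $v$, unless $t(v)$ is an output. So $t$ is indeed the successor function of the order in step (3).

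We apply (C2). The out-edge of a vertex of $C$ moves free of charge as long as its head stays in $C$. Each anchor other than $r$ takes at most one further step. The out-edge of a feeder $w$ of $u$ moves to $q(u)$ by a trivial factor, if it has to move there at all, and then takes at most $n_w$ steps. Together these account for at most $|N|-1+\sum n_w$ charged products.

It remains to count products whose left factor starts at an input $x$. There is at most one for each $x$ and each pivot $v$. If $v\ne q(v)$, its right factor is trivial. Suppose that $v=q(v)$.

By another induction from the top down, $t$ maps each vertex in the subtree of a feeder $w$ either into that subtree or to $t(w)$. By (C3), a path entering $C$ at $u$ therefore takes part in such products only at the following pivots of $C$:

- at $q(u)$ and $\alpha(u)$, if it enters by an input edge or from a feeder with $n_w=0$;
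- at $\alpha(u)$, if $u$ is far and it enters from a feeder with $n_w=1$.

If $v\notin N$, the right factor is constant. A charge then requires a path that enters by a variable edge, and (V1) gives $x\in A_v$. If $v\in N$, a charge requires a nontrivial path in the left factor. If this path enters at a far vertex, (V3) gives $x\in A_v$. If it enters at a near vertex, (V1) or (V2) does. Thus the cost of $C$ is at most that of its plan.

Conversely, fix any order and any cluster $C$. We construct a plan that costs no more than $C$ does. Let

$$N^+=\{r\}\cup\{u\in C:t(u)\notin C\},$$

and let $\beta(u)$ be the first vertex of $N^+$ on the path from $u$ to $r$.

The chain of $u$ contains $\beta(u)$. Otherwise $\beta(u)$ would lie strictly between some $v\notin N^+$ and $t(v)\in C$. It would then be eliminated before $v$, so that $t(\beta(u))\in C$ and $\beta(u)\neq r$. This contradicts $\beta(u)\in N^+$.

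Let $N$ consist of $r$ and those $u\in N^+\setminus\{r\}$ that are not in the cell of $\beta(s(u))$. Each such $u$ pays, because by (C2) its out-edge leaves $C$ through a product with pivot $\beta(s(u))$, a constant left factor, and a variable right factor. By the choice of $N$, every $\beta(u)$ lies in the cell of $\alpha(u)$, at or below $\alpha(u)$. Hence $q(\beta(u))=\alpha(u)$.

Put $x$ into $A_q$ if some charged product has a left factor starting at $x$ and a pivot $v\in C$ with $q(v)=q$. If $r\in Y$, put $A_r=X$; in this case $N^+=N=\{r\}$. Let $n_w$ be $m_w$, truncated to its permitted range. The cost of these data is at most the cost of $C$.

To check (V1), take a path $\pi$ from $x$ that enters at $u$ as described there. We may assume $q(u)\notin Y$. Let $v$ be the first vertex on the chain of $u$ for which the path from $v$ to $t(v)$ is nontrivial. It lies in the cell of $u$ and not above $\beta(u)$, so $q(v)=q(u)$. By (C1), the left factor of $\mu(\pi,v)$ contains the variable edge by which $\pi$ enters $C$, so this product is charged. That factor starts at $x$, because $\pi$ enters by an input edge or from a feeder with $m_w=0$. Hence $x\in A_{q(u)}$.

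For (V2) and (V3) we may assume $r\notin Y$. Take a path $\pi$ as described there. The right factor of $\mu(\pi,\beta(u))$ is variable. Its left factor contains the entering edge and the path from $u$ to $\beta(u)$, so it is nontrivial under either hypothesis. If it starts at $x$, then $x\in A_{\alpha(u)}$.

Otherwise we are in the situation of (V3), and the factor starts in the subtree of the feeder $w$. Define $v$ as above. Since $u$ is far, $v$ differs from $\beta(u)$ and is eliminated earlier. So the left factor of the charged product $\mu(\pi,v)$ also starts in that subtree. Then $m_w\ge2$ and $n_w=2$, contrary to the hypothesis of (V3). □

PROPOSITION 2. *Step (1) of Algorithm 1 can be carried out with one minimum cut computation, in a network of polynomial size, per vertex of $Z\cup Y$.*

*Proof.* For $v\in C$, let $C_v$ consist of $v$ and the vertices of $C$ below it. Let $K_v$ be one plus the minimum cost of a plan for $C_v$ with top $v$. We compute these numbers from the bottom up.

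Fix $v$. For $u\in C_v$ put $k_u=1$ if $u$ is in the cell of $v$, and $k_u=2$ otherwise. If $\alpha(u)=v$, then the nearness of $u$ and the vertex $q(u)$ do not depend on the other anchors. We introduce the following 0–1 variables:

- $j_u$, for the statement $\alpha(u)=v$;
- $a_{x,q}$, for the statement $x\in A_q$, where $q$ ranges over the vertices $q(u)$ just described;
- $f_{w,l}$, for each feeder $w$ of $u$ and $0\le l<k_u$, for the statement that $\alpha(u)=v$ and $n_w\le l$.

They are subject to $j_v=1$, to $j_u\le j_{s(u)}$ for $u\ne v$, and to $f_{w,0}\le f_{w,k_u-1}\le j_u$. For vertices with $\alpha(u)=v$, each instance of (V1)–(V3) has the form $j_u\le a_{x,q}$ or $f_{w,l}\le a_{x,q}$.

The topmost anchors below $v$ are the vertices $u$ with $j_{s(u)}-j_u=1$. Their sets $C_u$ are independent subproblems. Thus $K_v$ is the minimum of

$$1+\sum_{u\ne v}K_u\,(j_{s(u)}-j_u)+\sum_u\ \sum_{w\text{ feeder of }u}\Big(k_uj_u-\sum_lf_{w,l}\Big)+\sum_{q\notin Y}\sum_xa_{x,q}.$$

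Minimizing a linear function of 0–1 variables under constraints of the form $\xi\le\eta$, with some variables fixed, is the closure problem. Picard [12] showed that one minimum cut solves it. The minimizers assemble into a plan of cost $K_r-1$. □

### 3.2. Edge and Face Elimination.

Edge elimination can fold one edge into a vertex while leaving the others in place. To exploit this freedom we first remove the trivial inner edges. The next statement is the analogue of [11, Proposition 1] for chain-rule programs.

PROPOSITION 3. *Back elimination of a trivial inner edge is free of charge and does not change $\mathrm{opt}(G)$.*

*Proof.* All products involved have a trivial factor, so the optimum cannot decrease.

For the converse, contract the edge in every term of a program, omitting products in which it is an entire factor. Where two input edges become parallel, retain one of the higher category in the order trivial, constant, variable. Delete all paths that use the other edge, and discard empty terms. The retained edge has the category of the merged label. The result is a program for the new graph, and no uncharged product has become charged. □

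Call $G$ *reduced* if it has no trivial inner edges. For a cluster $C$ of a reduced graph we define an undirected graph $H_C$. Its vertices are

- $[v]$, for every $v$ that belongs to $C\setminus\{r\}$ or is a feeder of a vertex of $C$;
- $[x,r]$, for $x\in R(r)$;
- $[x,u]$, for $u\in C\setminus\{r\}$ and $x$ entering $C$ at $u$.

Its edges are of three kinds:

**(E1)** $\{[w],[x,u]\}$, for each feeder $w$ of $u\in C$ and each $x\in R(w)$;

**(E2)** $\{[u],[x,r]\}$, for $u\ne r$ and $x$ entering $C$ at $u$;

**(E3)** $\{[x,u],[x,r]\}$, for each constant input edge $(x,u)$ with $u\ne r$.

A vertex $[x,u]$ is *forced* if $(x,u)$ is a variable edge, or if $u=r$ and $(x,r)$ is a constant edge. If $r\in Y$, all vertices $[x,r]$ are forced and are not counted in any cardinality. A *cover* is a vertex cover of $H_C$ that contains the forced vertices. Let $\tau_C$ be the minimum size of a cover, and let $\tau=\sum_C\tau_C$.

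The graph $H_C$ is bipartite. One side consists of the vertices $[x,r]$ and the vertices $[w]$ for feeders of vertices other than $r$. After deleting the forced vertices, we can therefore find a minimum cover by bipartite matching.

ALGORITHM 2 (seu edge elimination with constants).

(1) Back eliminate the trivial inner edges. Clusters now refer to the reduced graph.

(2) Find a minimum cover $U_C$ for every cluster $C$.

(3) From the top down, front eliminate the out-edge of every $u\in C\setminus\{r\}$ whose successor is not $r$. Each such edge then ends in $r$.

(4) Front eliminate every constant input edge $(x,u)$ with $u\in C\setminus\{r\}$ and $[x,r]\in U_C$.

(5) From the top down, front eliminate once the out-edge of every $v$ such that $[v]$ lies in one of the covers.

(6) From the bottom up, front eliminate all edges from inputs to intermediate vertices.

Steps that concern a removed vertex are skipped. Step (5) is well defined: if the out-edge of $v$ ends in an output, then all neighbors of $[v]$ are forced, so $[v]$ is not in a minimum cover.

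PROPOSITION 4. *Algorithm 2 has cost at most $\tau$.*

*Proof.* Steps (1), (3), and (4) are free. Step (5) costs at most one for each vertex $[v]$ in a cover. It suffices to show that an edge $(x,v)$ eliminated in step (6), with $v\in C$, is trivial unless $[x,v]\in U_C$.

Suppose first that step (6) has created or changed $(x,v)$ by means of an inner edge $(i,v)$. In the graph left by step (4), let $j$ be the first vertex at or above $i$ whose out-edge is not moved in step (5). A moved edge acquires the same head as the out-edge of its former head. Hence the successor of $j$ is $v$.

So $j$ is a feeder of $v$ with $x\in R(j)$, or else $v=r$ and $x$ enters $C$ at $j$. Since $[j]\notin U_C$, (E1) or (E2) gives $[x,v]\in U_C$.

The edges created or changed in step (4) also satisfy $[x,v]\in U_C$. Thus, if $[x,v]\notin U_C$, the edge $(x,v)$ is an unchanged edge of the reduced graph. It is not variable, since $[x,v]$ is not forced. If it were constant, then $v\ne r$, and (E3) would give $[x,r]\in U_C$. Step (4) would then have removed it. □

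An input is *nested* in a cluster $C$ with top $r\notin Y$ if it enters $C$ at two vertices of $C\setminus\{r\}$, one above the other. Let $\nu$ be the number of pairs $(x,C)$ in the reduced graph such that $x$ is nested in $C$.

PROPOSITION 5. *For every seu graph,*

$$\mathrm{opt}(G)\le\mathrm{opt}_e(G)\le\tau\le\mathrm{opt}(G)+\min\{\nu,\mathrm{opt}(G)\}.$$

*In particular, Algorithm 2 is optimal among all chain-rule programs if $\nu=0$. This holds if every input has only one out-edge, and it holds if the reduced graph has no two consecutive constant inner edges.*

*Proof.* Only the last inequality needs proof, and by Proposition 3 we may assume that $G$ is reduced. Every right factor is then nontrivial. Fix a program and a cluster $C$ of cost $\kappa$. Let $U$ contain the following vertices of $H_C$:

- $[x,u]$, if a charged product with pivot $u$ has a left factor starting at $x$, or if $u\in Y$;
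- $[w]$, for each feeder with $m_w\ge1$;
- $[u]$, for each $u\in C\setminus\{r\}$ that pays or has a feeder with $m_w\ge2$.

The counted members of $U$ are assigned distinct charged products in the evident way, so $|U|\le\kappa$.

If a path $\pi$ from $x$ enters $C$ at $u\notin Y$ by a variable edge, then $\mu(\pi,u)$ is charged. Its left factor starts at $x$ or in the subtree of the feeder on $\pi$. The product is also charged if $\pi$ enters at $r\notin Y$ by a constant input edge. So $U$ contains the forced vertices and covers (E1). If $r\in Y$, it also covers (E2) and (E3), and $\tau_C\le\kappa$.

Now let $r\notin Y$, and let a path $\pi$ from $x$ enter $C$ at $u\ne r$ by the edge $e$. Consider the smallest bracket of $\pi$ that contains both $e$ and $(r,s(r))$. The pivot $v$ of the corresponding product lies on the path from $u$ to $r$. Its left factor contains $e$, and its right factor is variable. There are three cases.

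1. $v=u$. The right factor is a path from $u$ to a vertex above $r$. Starting from this term, pass repeatedly to the left factor until it first ends in $C$. The last product encountered multiplies a constant path starting at $u$ by a variable one, with pivot in $C$. So $u$ pays, and $[u]\in U$. If $e$ is a constant input edge, then the product with pivot $u$ is charged as well, and $[x,u]\in U$.

2. $v\ne u$, and the left factor does not start at $x$. Then $e$ leaves a feeder $w$. Both this product and $\mu(\pi,u)$, which lies inside its left factor, count toward $m_w$. Hence $[u]\in U$.

3. $v\ne u$, and the left factor starts at $x$. This factor contains a constant inner edge, so the product is charged. If $v=r$, then $[x,r]\in U$. Otherwise we add $[x,r]$ to $U$ if it is missing, and we call the product the *witness* of this addition.

In each case the edge (E2) for $x$ and $u$ is covered. So is the edge (E3) if $e$ is constant. After all paths have been treated, $U$ is a cover.

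Each input causes at most one addition, and different inputs have different witnesses. So there are at most $\kappa$ additions. If $x$ is not nested, it does not enter $C$ at the pivot $v$ of its witness. Then $[x,v]$ is not a vertex of $H_C$, so the witness is still unassigned and can be assigned to $[x,r]$.

Thus $\tau_C-\kappa$ is at most $\kappa$, and it is at most the number of inputs nested in $C$. Summing over the clusters completes the proof. □

PROPOSITION 6. *For every seu graph, $\mathrm{opt}_v(G)\le(2+\sqrt{|E|})\,\mathrm{opt}(G)$.*

*Proof.* Step (1) of Algorithm 2 consists of free vertex eliminations. In the reduced graph we turn each minimum cover $U_C$ into a plan, as follows.

The anchors are $r$ and the vertices $u\in C$ with $[u]\in U_C$. Put $n_w=1$ if $[w]\in U_C$, and $n_w=0$ otherwise. Put $A_u=\{x:[x,u]\in U_C\}$, and then add $A_r$ to the set of every anchor. Conditions (V1), (V2), and (V3) follow from (E1), (E3), and (E2), respectively, together with the forced vertices.

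The plan costs at most $\tau_C+(|N|-1)|A_r|\le\tau_C+\tau_C^2/4$. Here $|N|=1$ if $r\in Y$. Propositions 1 and 5 now give

$$\mathrm{opt}_v(G)\le\tau+\tau^2/4\le(2+\mathrm{opt}(G))\,\mathrm{opt}(G).$$

This proves the claim if $\mathrm{opt}(G)\le\sqrt{|E|}$. Otherwise it follows because elimination in reverse order costs at most $|E|$. □

### 3.3. Two Consecutive Constants.

The constant contribution of a nested input can be absorbed at any one of several vertices. We show that this choice encodes vertex cover.

Let $H$ be a graph with $m$ edges, no isolated vertices, and a proper coloring $k:V(H)\to\{1,2,3\}$. Let $\mathrm{vc}(H)$ be its vertex cover number. The graph $G_H$ has the following edges:

- a path $u_1\to u_2\to u_3\to y$ with constant labels $c_1,c_2$ followed by a variable label $b$;
- for each vertex $i$ of $H$, an edge $(w_i,u_{k(i)})$ with variable label $e_i$;
- for each edge $f=\{i,j\}$ of $H$, input edges $(x_f,w_i)$ and $(x_f,w_j)$ with variable labels $a_{fi},a_{fj}$, and an input edge $(x_f,u_1)$ with constant label $d_f$;
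- input edges $(x',u_1)$ and $(x'',u_2)$ with label $1$.

It is the reduced graph of the single statement

$$y=\varphi\Big(c_2\Big(c_1\Big(x'+\sum_fd_fx_f+g_1\Big)+x''+g_2\Big)+g_3\Big),\qquad g_l=\sum_{k(i)=l}\varphi_i\Big(\sum_{f\ni i}\varphi_{fi}(x_f)\Big),$$

where the functions $\varphi,\varphi_i,\varphi_{fi}$ are nonlinear. Put $\gamma_1=c_1c_2$, $\gamma_2=c_2$, and $\gamma_3=1$. The entries of the gradient are $\gamma_1b$, $\gamma_2b$, and

$$J_f=\gamma_1d_f\,b+\gamma_{k(i)}\,b\,e_i\,a_{fi}+\gamma_{k(j)}\,b\,e_j\,a_{fj}.$$

We prove the lower bound in a model that also permits commutativity and arbitrary precomputation. Regard the variable labels as indeterminates, and let $c_1,c_2$ and the $d_f$ be algebraically independent positive reals. A *subtraction-free program* starts from the variable labels and any positive reals, and it uses additions and multiplications. A multiplication is charged unless both operands are real constants.

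Once multiplications by $1$ are omitted, every chain-rule program for $G_H$ is a subtraction-free program of the same cost. The argument about monomials below is the usual one for such programs [4].

PROPOSITION 7. *The minimum cost for $G_H$ is $3m+\mathrm{vc}(H)+2$ for edge elimination, face elimination, chain-rule programs, and subtraction-free programs. From a solution of cost $L$ one obtains, in polynomial time, a vertex cover of $H$ of size at most $L-3m-2$.*

*Proof.* Let $S$ be a vertex cover. Each edge $f$ has at most one end outside $S$. Let $l(f)$ be the color of that end, or $1$ if there is none. Perform these front eliminations:

1. Move each edge $(x_f,u_1)$ up to $u_{l(f)}$. This is free.
2. Move the out-edges of $u_2$, of $u_1$, and of all $w_i$ with $i\in S$ up to $y$, in this order. This costs $2+|S|$.
3. Eliminate all edges $(x_f,w_i)$. This costs $2m$.
4. Each $x_f$ now has exactly one edge into $\{u_1,u_2,u_3\}$. Eliminate these edges and the two trivial edges. This costs $m$.

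This proves the upper bound.

For the lower bound, take a subtraction-free program and delete all instructions that contribute to no result. Nothing cancels. So, if a value contributes to a result, some monomial multiplies all monomials of that value into monomials of the result.

Call a value *shared* if it involves no label $a_{fi}$. The monomials of a result differ in their $a$-labels. Hence a shared value is a real multiple of a single monomial, which is $1$, $b$, $e_i$, or $be_i$.

Any other value contributes to only one $J_f$, and we call it *private* to $f$. The results are affine in the $a$-labels, so a product with a private value has exactly one shared operand. We call this operand its *cofactor*.

We count three disjoint groups of charged products.

- Let $S$ be the set of $i$ for which some product has a shared value with monomial $e_i$ or $be_i$.
- Let $\lambda_1b,\ldots,\lambda_gb$ be the values of the products with monomial $b$.
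- Let $p_f$ be the number of products private to $f$.

Then

$$L\ge|S|+g+\sum_fp_f.\tag{3.1}$$

Fix $f=\{i,j\}$. The coefficient of $a_{fi}$ in $J_f$ is a sum over the routes from $a_{fi}$ to $J_f$ in the program. Each route contributes the product of its cofactors, and this product must have the monomial $be_i$. So some private product has $e_i$ in its cofactor. Likewise some private product has $e_j$ in its cofactor. No shared value involves both, and hence $p_f\ge2$.

Suppose that $p_f=2$. Then every monomial of either private product involves $e_i$ or $e_j$. The summand $\gamma_1d_fb$ of $J_f$ therefore arises by additions alone from $b,\lambda_1b,\ldots,\lambda_gb$. The same is true of the results $\gamma_1b$ and $\gamma_2b$. The numbers $1,\gamma_1,\gamma_2$ and all $\gamma_1d_f$ are linearly independent over $\mathbb Q$. It follows that

$$g\ge2+|\{f:p_f=2\}|.\tag{3.2}$$

Suppose next that $i,j\notin S$. A shared value involving $e_i$ is then a sum of copies of $e_i$, and the same holds for $e_j$. So each route from $a_{fi}$ or $a_{fj}$ needs a further private product, with a cofactor of the form $\lambda b$. Hence $p_f\ge3$.

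If $p_f=3$, the three cofactors are $\lambda b$, an integer multiple of $e_i$, and an integer multiple of $e_j$. Then $\gamma_{k(i)}$ and $\gamma_{k(j)}$ are both integer multiples of $\lambda$. This is impossible, because $k(i)\ne k(j)$ makes their ratio irrational. Thus $p_f\ge4$.

Let $m'$ be the number of edges with no end in $S$. By (3.1) and (3.2),

$$L\ge|S|+2+3m+m'.$$

Adding one end of each of these $m'$ edges to $S$ gives the required cover. It can be found in polynomial time, since every remaining value has at most three monomials. □

PROPOSITION 8. *There is an $\varepsilon>0$ such that it is NP-hard to find an edge elimination sequence, a face elimination sequence, or a chain-rule program whose cost is within a factor $1+\varepsilon$ of the respective optimum. This holds for seu graphs with one output, two constant inner edges, and at most three edges leaving each input.*

*Proof.* Vertex cover on cubic graphs is NP-hard to approximate within some factor greater than one [1]. Components isomorphic to $K_4$ can be solved separately. The remaining graph $H$ is 3-colorable by Brooks' theorem, and a coloring can be found in polynomial time [5]. Moreover $m\le3\,\mathrm{vc}(H)$.

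By Proposition 7, a $(1+\varepsilon)$-approximate solution for $G_H$ gives a vertex cover of size at most

$$(1+\varepsilon)(3m+\mathrm{vc}(H)+2)-3m-2\le(1+12\varepsilon)\,\mathrm{vc}(H).$$

The claim follows for sufficiently small $\varepsilon$. □

## 4. Case Studies.

The following examples are evaluated by hand. They also show that the factors in Propositions 5 and 6 are asymptotically attained, the latter up to a constant.

### 4.1. A Partly Linear Subexpression.

The reduced graph of (1.1) has a constant inner edge $(u,r)$ and a variable inner edge $(r,y)$. Each $x_i$ has a constant edge into $u$ and a variable edge into $r$. The inputs $x'$ and $x''$ have variable edges into $u$.

The forced vertices are the $[x_i,r]$, together with $[x',u]$ and $[x'',u]$. Adding $[u]$ completes a minimum cover. No input is nested, so the cost $k+3$ from Section 1 is optimal. The two vertex elimination orders of the reduced graph cost $k+4$ and $2k+3$. It is the more expensive order that has fewer multiplications overall.

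In [11] the discrepancy between the two counts is attributed to additions of inputs. This example has no trivial input edges, so the discrepancy is not confined to that case.

### 4.2. Vertex versus Edge Elimination.

Take constant edges $(u_l,r)$ for $l=1,\ldots,k$ and a variable edge $(r,y)$. Let $k$ common inputs have constant edges into every $u_l$. In addition, let each $u_l$ have trivial edges from $k$ inputs of its own. Then $|E|=2k^2+k+1$.

The vertices $[u_l]$, together with the vertices $[x,r]$ of the common inputs, form a cover. Hence $\mathrm{opt}_e(G)\le2k$.

Now suppose that a vertex elimination order removes $j$ of the $u_l$ before $r$. Eliminating $r$ costs $(k-j)+jk$, plus $k$ if $j>0$. The remaining $u_l$ cost $k$ each. The minimum over $j$ is $k^2+k$.

So $\mathrm{opt}_v(G)/\mathrm{opt}_e(G)\ge(k+1)/2$, and Proposition 6 is tight up to a constant factor. In particular, the reverse mode has no constant approximation ratio for the run-time count. For the total count with one output, it is within a factor of two of optimal vertex elimination [3].

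### 4.3. Nested Inputs.

Take a path $u_1\to u_2\to r\to y$ whose first two edges are constant and whose last edge is variable. Let each of $k$ inputs have a constant edge into $u_1$ and a variable edge into $u_2$.

For $k\ge2$, Algorithm 2 folds the constants up to $r$ and costs $2k$. Folding them only up to $u_2$ gives cost $k+1$. Thus the factor two cannot be improved for this algorithm.

## 5. Conclusion: Practical Use and Further Observations.

For statement-level preaccumulation, Algorithm 2 needs only the bipartite matching already used in [10]. It also supplies its own error bound, since $\nu$ can be read off the reduced graph. If $\nu=0$, a search among face elimination sequences cannot improve the result. If $\nu>0$, one can run Algorithm 1 as well and keep the cheaper sequence. This repairs the example of Section 4.3.

The folding rules of [11] leave some constant edges in the graph, and Proposition 7 shows why efficient rules must do so. Fold the labels $d_f$ of $G_H$ according to a minimum vertex cover, and then front eliminate $(u_1,u_2)$. These steps are free, they preserve optimality, and they leave no consecutive constant inner edges. By Proposition 5, any folding with these three properties leads to an optimal solution in polynomial time. Such a folding therefore exists for every $G_H$, but it cannot be found in polynomial time unless P = NP.

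Three questions remain open. The best approximation ratio for edge and face elimination on seu graphs lies between $1+\varepsilon$ and $2$, assuming P ≠ NP, and we have not determined it. We do not know whether face elimination can beat edge elimination on an seu graph with nested inputs. Finally, our lower bounds do not cover programs that exploit cancellation or run-time division.
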